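# EANA Beyond Linear Losses: Rényi Privacy of the Final Model at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding-aware noise addition (EANA) keeps noisy training sparse by perturbing only the embedding rows that an example looks up. Its final model is known to satisfy a data-dependent Rényi privacy bound when the loss is linear. This paper proves such a bound for every loss, with no convexity or smoothness assumption. If each row of the protected example is looked up by at least $C$ other examples, one shuffled pass has privacy loss $O(1/C)$ at every noise level. When the noise is large, the leading term at order $\alpha$ is $O(\alpha rL^2/(C\sigma^2))$, where $r$ is the number of rows of the example, $L$ is the clipping norm and $\sigma^2$ is the noise variance. We show that this term is optimal up to an absolute constant. When the noise is small, our bound contains an exponential factor, which we show is unavoidable. For linear losses we replace the earlier bound by the exact worst case.

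## KEYWORDS

privacy, embedding models, Rényi divergence, non-convex losses, data-dependent noise

## 1 INTRODUCTION

A training example for a recommendation model reads a few rows of a very large embedding table. Differentially private stochastic gradient descent (DP-SGD) nevertheless perturbs the whole table at every step. Berlowitz et al. [6] introduced EANA to avoid this cost. It perturbs only the rows in use, so the noise itself depends on the data.

The main theorem of [6] concerns the final model after one pass over the linear loss $\langle w,x\rangle$. Suppose that examples have at most $d_0$ nonzero coordinates and that each coordinate is nonzero in at least $C$ examples. For integer orders $2\le\alpha\le C$, [6, Theorem 3.1] bounds the Rényi divergence between neighboring datasets by

$$\frac{\alpha\lambda^2}{2(C+1-\alpha)}+\frac{d_0}{2}\ln\Big(1+\frac1C\Big)+\frac{d_0}{2(\alpha-1)}\ln\frac{C+1}{C+1-\alpha},\qquad \lambda=\frac L\sigma. \tag{1}$$

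That proof uses the fact that the final model is Gaussian. The models for which EANA was designed, such as dual encoders, have non-convex losses. In such a model, later gradients can react to the extra noise of one example, amplify it, and carry it into other rows.

We show that the guarantee survives. Our **key contributions** are the following.

- For **every loss and every noise level**, the final model of a shuffled pass has Rényi privacy loss $O(1/C)$. The bound does not depend on the size of the model or of the dataset (Theorem 3.2).
- If the protected example looks up $r$ rows with $d_0$ coordinates in total, and $\sigma\ge d_0L$, the leading term is $O(\alpha r\lambda^2/C)$ (Theorem 3.3). A smooth loss attains this order (Theorem 4.1).
- At small noise, the exponential factor in Theorem 3.2 is necessary, even for clipped quadratic losses (Theorem 4.2).
- For linear losses, the terms of order $d_0/C$ in (1) can be replaced by an exact term of order $\alpha d_0/C^2$ (Theorem 3.1). This is a short Gaussian computation and serves as the baseline for the other results.

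**Related Work:** We know of no earlier privacy bound for EANA beyond (1). Zhang et al. [20] and Ghazi et al. [14] obtain sparse private updates by selecting rows privately, and LazyDP [16] defers the dense noise of DP-SGD. These methods change the algorithm.

Final-model privacy of DP-SGD has been studied for convex losses [1, 11] and for some non-convex classes [9, 15]. For general losses, hiding the iterates can bring no gain [3]. Random check-ins and random allocation [5, 12] amplify privacy by hiding the step at which a record is used, and [10] treats observable batch counts. Such amplification results start from a step that has some privacy of its own. A step of EANA has none, since it displays the rows of its example.

Our proofs borrow several ideas. Averaging over the position of a record comes from [5, 12]. Absorbing a displacement into later noise comes from amplification by iteration [11] and coupling by change of measure [4]. Trading extra diffusion for a drift along the score is used for Fokker–Planck equations in [7]; see also [18]. Bounding the score by reversing time is Föllmer's idea [13]. We adapt these ideas to discrete, sparse noise and merely measurable gradients.

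## 2 BACKGROUND

### 2.1 Embedding Models and EANA

The parameters $w$ are partitioned into *rows*, and row $j$ has $m_j$ coordinates. An example $x$ looks up a set $S(x)$ of rows, and its loss $\ell(w,x)$ depends only on those rows. A dense layer is a row that every example looks up.

EANA starts from a data-independent point and processes the examples once, one at a time, in uniformly random order. On example $x$ it sets

$$w\leftarrow w-\eta\big(\mathrm{clip}(\nabla\ell(w,x),L)-\sigma\xi\big),$$

where $\xi$ is a fresh standard Gaussian on the rows $S(x)$ and is zero elsewhere. We say that this step *visits* those rows. A visited row is perturbed even if its gradient happens to vanish. For a linear loss with rows of width one, the order is irrelevant and this is exactly the setting of [6, Theorem 3.1].

In the variable $X=w/(\eta\sigma)$ the update is

$$X\leftarrow X+b_x(X)+\xi,\qquad |b_x|\le\lambda=L/\sigma,$$

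where $|\cdot|$ is the Euclidean norm. We call $b_x$ the *drift*. Besides this bound, our general results use only that $b_x$ is measurable, is supported on $S(x)$, and depends only on the rows $S(x)$.

### 2.2 Data-dependent Rényi Privacy

Let $D'=D\cup\{x_*\}$ with $|D|=n$. Throughout, $x_*$ looks up $r\ge1$ rows with $d_0$ coordinates in total, and each of these rows is looked up by at least $C$ examples of $D$, where $C$ is a positive integer. Nothing is assumed about other rows.

Let $P$ and $Q$ be the laws of the final model on $D$ and $D'$, and let $\Lambda=dQ/dP$. With the Rényi divergence $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbf E_P\Lambda^\alpha$ [17], the privacy loss is

$$\varepsilon_\alpha=\max\{D_\alpha(Q\|P),\,D_\alpha(P\|Q)\}.$$

It is nondecreasing in $\alpha$. Norms of functions of $\Lambda$ are taken under $P$.

We generate the order from independent uniform arrival times in $[0,1]$. The examples of $D$ arrive at $U_1<\dots<U_n$, and $x_*$ arrives at $\tau$. The run on $D$ is written $X_t=X_{t-1}+b_t(X_{t-1})+\xi_t$.

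The *schedule* $\mathcal U$ consists of $X_0$ and the arrival time of each example of $D$. In Section 3, an unsubscripted $\mathbf E$ is conditional on the schedule, and $\mathbf E_{\mathcal U}$ averages over it. Revealing the schedule or intermediate states can only increase the expectation of a convex function of the likelihood ratio. We refer to this fact as data processing.

### 2.3 Probabilistic Tools

The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

**Deleting drifts.** Suppose the drifts of $N$ specified steps are set to zero, and let $\mathbf E_0$ refer to the modified run. The density $Z$ of the original path law with respect to the modified one is a product of $N$ factors $\exp(\langle b,\xi\rangle-|b|^2/2)$. Conditioning step by step gives

$$\mathbf E_0Z^u\le e^{u(u-1)N\lambda^2/2}\quad(u\notin(0,1)),\qquad \mathbf E_0[Z\ln Z]\le N\lambda^2/2. \tag{2}$$

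**Gaussian integrals.** For $p=\mathcal N(0,N)$, $q=\mathcal N(y,N+1)$ and real $u<N+1$, completing the square gives (cf. [19])

$$\int q^up^{1-u}=\left(\frac{(1+1/N)^{1-u}}{1+(1-u)/N}\right)^{1/2}\exp\frac{u(u-1)y^2}{2(N+1-u)}. \tag{3}$$

**Martingales.** For martingale differences $\Delta_i$ and $p\ge2$, Burkholder's inequality [8] and Minkowski's inequality give

$$\Big\|\sum_i\Delta_i\Big\|_p^2\le K_p\sum_i\|\Delta_i\|_p^2, \tag{4}$$

where $K_p$ depends only on $p$.

**Binomials.** If $B\sim\mathrm{Bin}(N,y)$, then

$$\Pr(B<k)\le 2^{k-1}e^{-Ny/2},\qquad \mathbf E(1+B)^{-4}\le 24(Ny)^{-4}. \tag{5}$$

The first bound is Markov's inequality for $2^{-B}$. The second follows from $\mathbf E\prod_{l=1}^4(B+l)^{-1}\le(Ny)^{-4}$.

**Superposition principle** [2, Theorem 8.2.1]. Let $(p_\theta)_{\theta\in[0,1]}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_\theta p_\theta+\mathrm{div}(v_\theta p_\theta)=0$ and $\int_0^1\int|v_\theta|^2\,dp_\theta\,d\theta<\infty$. Then there is a random absolutely continuous curve $y_\theta$ with marginals $p_\theta$ that solves $\dot y_\theta=v_\theta(y_\theta)$.

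## 3 PRIVACY OF THE FINAL MODEL

The example $x_*$ leaves two traces in the model: its gradient and its noise. Linear losses show how small the second trace can be.

### 3.1 Linear Losses

**Theorem 3.1.** *For the loss $\langle w,x\rangle$ and every real $1<\alpha<C+1$,*

$$\varepsilon_\alpha\le\frac{\alpha\lambda^2}{2(C+1-\alpha)}+\frac{d_0}{2}\left[\frac{1}{\alpha-1}\ln\frac{C}{C+1-\alpha}-\ln\Big(1+\frac1C\Big)\right]. \tag{6}$$

*The second term is at most $\alpha d_0/(4C(C+1-\alpha))$. Equality holds in (6) if the initial point is fixed, $|x_*|=L$, and each coordinate of $x_*$ has count exactly $C$.*

*Proof.* Given $X_0$, the coordinates are independent. A coordinate of $x_*$ with count $N$ contributes the pair of Gaussians in (3), and the shifts $y$ satisfy $\sum y^2\le\lambda^2$. Taking $u=\alpha$ and $u=1-\alpha$, its contributions to $D_\alpha(Q\|P)$ and $D_\alpha(P\|Q)$ are respectively

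$$\frac{\alpha y^2}{2(N+1-\alpha)}+\int_0^1\frac{\alpha z\,dz}{2(N+z)(N-(\alpha-1)z)},\qquad \frac{\alpha y^2}{2(N+\alpha)}+\int_0^1\frac{\alpha z\,dz}{2(N+z)(N+\alpha z)}.$$

The first is the larger, and it decreases in $N$. Set $N=C$ and sum over coordinates. Evaluating the integral gives (6), and bounding its denominator below by $2C(C+1-\alpha)$ gives the second claim. □

The bound (1) exceeds (6) by $\frac{2\alpha-1}{2\alpha-2}\,d_0\ln(1+1/C)$.

### 3.2 Arbitrary Losses

For a general loss, we delete the drifts of $k$ visits to each row of $x_*$ around its arrival. The extra noise then merges with $k$ other noise terms. We also gain from the fact that the adversary does not know where in the pass this happens.

**Theorem 3.2.** *Let $\alpha\ge2$, let $k$ be any integer with $40\alpha\le k\le C$, and put*

$$\gamma=kr\lambda^2+d_0/k^2.$$

*For every loss,*

$$\varepsilon_\alpha\le \frac{K\alpha k\gamma}{C}\,e^{K\alpha^2\gamma}.$$

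We need two lemmas.

**Lemma 1.** *Let $k\ge80$, with $\gamma$ as above. Fix a starting state and a sequence of examples that visits each row of $x_*$ at least $k$ times. Let $\mu$ be the law of the end state. Let $\nu$ be that law when $x_*$ is inserted at a fixed or independently random position. Then $\Phi=d\nu/d\mu$ satisfies, under $\mu$,*

$$\mathbf E\Phi^p\le e^{Kp^2\gamma}\quad(1\le|p|\le k/10),\qquad \|\Phi-1\|_8^2\le K\gamma e^{K\gamma}.$$

*Proof.* By convexity we may fix the position. For each row $j$ of $x_*$, choose $k$ visits which, together with the step of $x_*$, form $k+1$ consecutive visits to $j$. Delete the drifts of all chosen steps, of which there are at most $kr$, and the drift of $x_*$. Let $\mu_0$ and $\nu_0$ be the resulting laws.

No remaining drift reads row $j$ between the first and the last of its $k+1$ visits. The noise that these visits add to row $j$ therefore affects the end state only through its sum. Hence $\mu_0$ and $\nu_0$ are the images of $\mathcal N(0,kI_{d_0})$ and $\mathcal N(0,(k+1)I_{d_0})$ under the same Markov kernel. Let $R=d\nu_0/d\mu_0$. For $u\notin(0,1)$ with $|1-u|\le k/2$, data processing and (3) give

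$$\ln\mathbf E_{\mu_0}R^u\le\frac{d_0}2\Big[(1-u)\ln\Big(1+\frac1k\Big)-\ln\Big(1+\frac{1-u}k\Big)\Big]\le\frac{Kd_0(1+u^2)}{k^2}.$$

Put $A=d\nu/d\nu_0$ and $B=d\mu/d\mu_0$. By Hölder's inequality,

$$\mathbf E_\mu\Phi^p=\mathbf E_{\mu_0}[A^pR^pB^{1-p}]\le\big(\mathbf E_{\nu_0}A^{3p}\cdot\mathbf E_{\mu_0}R^{3p-1}\cdot\mathbf E_{\mu_0}B^{3-3p}\big)^{1/3}.$$

All three exponents lie outside $(0,1)$, and $|2-3p|\le k/2$. Together with (2), this proves the first claim.

If $\gamma\ge160^{-2}$, the second claim follows by taking $p=8$. Otherwise take $p=1/(10\sqrt\gamma)$, which lies in $[16,k/10]$ because $\gamma\ge k^{-2}$. The first claim at $\pm p$ gives $\mathbf Ee^{p|\ln\Phi|}\le K$. We conclude from

$$|\Phi-1|^8\le|\ln\Phi|^8e^{8|\ln\Phi|}\le Kp^{-8}e^{p|\ln\Phi|}.\qquad\square$$

Call an open subinterval of $[0,1]$ *$k$-sparse* if some row of $x_*$ has fewer than $k$ visits from $D$ in it. Let $h_k(\tau)$ be the greatest length of a $k$-sparse interval whose closure contains $\tau$.

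**Lemma 2.** *For every $k\ge1$ and fixed $\tau\in[0,1]$, we have $(\mathbf E_{\mathcal U}h_k(\tau)^4)^{1/4}\le K(k+\ln r)/C$.*

*Proof.* If $h_k(\tau)>2y$, then $(\tau-y,\tau)$ or $(\tau,\tau+y)$ lies in $[0,1]$ and is $k$-sparse. By (5) and a union bound, this has probability at most $r2^ke^{-Cy/2}$. Integrate this tail. □

*Proof of Theorem 3.2.* Let $\Gamma=e^{(\alpha+1)|\ln\Lambda|}$. Between $1$ and $\Lambda$, the second derivatives of $y^\alpha$ and $y^{1-\alpha}$ are at most $\alpha(\alpha-1)\Gamma$. Since $\mathbf E_P\Lambda=1$, Taylor's theorem gives

$$\varepsilon_\alpha\le\frac\alpha2\,\mathbf E_P[(\Lambda-1)^2\Gamma]. \tag{7}$$

Apply Lemma 1 to the whole pass with $p=\pm(2\alpha+2)$. By data processing,

$$\|\Gamma\|_2\le Ke^{K\alpha^2\gamma}. \tag{8}$$

Now fix the schedule. Scan $[0,1]$ from the left, and cut whenever every row of $x_*$ has had $k$ visits since the previous cut. There is at least one cut, because $k\le C$. The interior of every piece is $k$-sparse. Merge the piece after the last cut with its predecessor, and call the resulting intervals *blocks*. Their lengths $\pi_i$ satisfy

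$$\sum_i\pi_i^2\le2\int_0^1h_k(\tau)\,d\tau.$$

Reveal the state at the end of every block. Under $D$, these states form a Markov chain. Under $D'$, one transition is altered, namely the $i$-th with probability $\pi_i$. The likelihood ratio of the revealed states is thus $\sum_i\pi_i\Phi_i$, where $\Phi_i$ is the ratio in Lemma 1 for block $i$ given its starting state.

Under $D$, the variables $\Phi_i-1$ are martingale differences. By (4),

$$\Big\|\sum_i\pi_i\Phi_i-1\Big\|_8^2\le K\gamma e^{K\gamma}\sum_i\pi_i^2.$$

Raise this to the fourth power and average over the schedule using Lemma 2. Since $\ln r\le\sqrt{d_0}\le k\sqrt\gamma$, data processing yields

$$\|\Lambda-1\|_8^2\le\frac{Kk\gamma}{C}e^{K\gamma}. \tag{9}$$

The theorem follows from (7), (8), (9) and Cauchy–Schwarz. □

### 3.3 The Optimal Rate for Large Noise

For fixed $\alpha,r,d_0$ and small $\lambda$, optimizing $k$ in Theorem 3.2 gives order $\lambda^{2/3}/C$. To reach $\lambda^2/C$, we use the fact that the law of the current state is already smooth. Its score is of order $\lambda$ per row on average. The extra noise can therefore be imitated by a displacement of size $\lambda\sqrt r$, although its own size is $\sqrt{d_0}$.

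**Theorem 3.3.** *Let $\alpha\ge2$, $\sigma\ge d_0L$ and $C\ge40\alpha\sqrt{d_0}$. For every loss,*

$$\varepsilon_\alpha\le K\alpha\left(\frac{r\lambda^2}{C}+\frac{d_0^3+d_0\ln C}{C^2}\,\exp\big(K\alpha^3d_0^{3/2}\lambda^2\big)\right).$$

The exponential factor is an absolute constant if $\sigma\ge\alpha^{3/2}d_0L$.

In the next two lemmas the schedule is fixed, and we consider the run on $D$. A superscript $j$ denotes restriction to row $j$.

**Lemma 3.** *Let row $j$ be visited at steps $t_1<\dots<t_N$, and put $s_{j,i}=\mathbf E[\xi^j_{t_i}\mid X_{t_i}]$. Then:*

*(a) $\sum_{i=1}^N\mathbf E|s_{j,i}|^2\le15N\lambda^2+3m_j\ln(eN)$.*

*(b) If $\lambda\le1$, then $\|s_{j,i}\|_{32}^2\le Km_j(1/i+\lambda^{3/2})$.*

*Proof.* (a) Let $\delta_i$ be the increment of row $j$ at step $t_i$. Let $\bar\delta_i=(X^j_{t_i}-X_0^j)/i$ be the average of the first $i$ increments. Delete the drifts of all $N$ visits. In the modified run, row $j$ is a Gaussian random walk independent of the other rows. Given $X_{t_i}$, its increment $\delta_i$ therefore has law $\mathcal N(\bar\delta_i,(1-1/i)I)$.

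Any law whose mean is at distance $y$ from $\bar\delta_i$ has KL divergence at least $y^2/2$ from this Gaussian. This follows from the variational formula for KL with a linear test function. Both runs are Markov chains, and so are their time reversals. The chain rule for KL in reverse time, together with (2), gives for the original run

$$\sum_i\mathbf E\big|\mathbf E[\delta_i\mid X_{t_i}]-\bar\delta_i\big|^2\le N\lambda^2.$$

Since the drifts have norm at most $\lambda$,

$$|s_{j,i}|\le\big|\mathbf E[\delta_i\mid X_{t_i}]-\bar\delta_i\big|+2\lambda+\Big|\frac1i\sum_{l\le i}\xi^j_{t_l}\Big|.$$

The last term has second moment $m_j/i$. Squaring and summing proves (a).

(b) Stop the run at $t=t_i$, and let $k=\min\{i,\lfloor\lambda^{-2}\rfloor\}$. Delete the drifts of the last $k$ visits to row $j$. Fix one coordinate of the row, and now let $\delta_1,\dots,\delta_k$ be its increments at these visits.

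Let $Z_l$ be the product of the first $l$ density factors in (2). Put $z_0=Z_0=1$ and $z_l=Z_l-Z_{l-1}$. Since $k\lambda^2\le1$, every fixed positive or negative moment of $Z_l$ in the modified run is bounded by a constant. Consequently $\|z_l\|_p\le K_p\lambda$ for $l\ge1$.

In the modified run, permuting $\delta_{l+1},\dots,\delta_k$ preserves the law of the path and changes neither $X_t$ nor $z_l$. In $\mathbf E_0[z_l\delta_k\mid X_t]$ with $l<k$, we may thus replace $\delta_k$ by the average of $\delta_{l+1},\dots,\delta_k$. Summing over $l$ gives $\mathbf E_0[Z_k\delta_k\mid X_t]=\mathbf E_0[R\mid X_t]$, where

$$R=z_k\delta_k+\sum_{u=1}^kA_u\delta_u,\qquad A_u=\sum_{l=0}^{u-1}\frac{z_l}{k-l}.$$

Apply (4) in the modified run, first to $A_u$ and then to $\sum_uA_u\delta_u$:

$$\|A_u\|_{64}^2\le K\Big(\frac1{k^2}+\frac{\lambda^2}{k-u+1}\Big),\qquad \|R\|_{64}^2\le K\Big(\frac1k+\lambda^2\ln(ek)\Big)\le K\Big(\frac1i+\lambda^{3/2}\Big).$$

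By Bayes' rule, $\mathbf E[\delta_k\mid X_t]=\mathbf E[R/Z_k\mid X_t]$ in the original run. Moreover,

$$\mathbf E|R/Z_k|^{32}\le(\mathbf E_0R^{64})^{1/2}(\mathbf E_0Z_k^{-62})^{1/2}\le K(\mathbf E_0R^{64})^{1/2}.$$

The noise in this coordinate differs from $\delta_k$ by at most $\lambda$. Jensen's inequality and summation over the $m_j$ coordinates prove (b). □

**Lemma 4.** *Suppose every row of $x_*$ is visited before time $\tau$, and let $X$ be the state at time $\tau$. Let $\zeta\in\mathbb R^{d_0}$ collect the most recent noise added to each of these rows, and put $s=\mathbf E[\zeta\mid X]$. From $X$ and independent randomness one can generate vectors $V',V''$, supported on the rows of $x_*$, such that:*

- *$X+V'+V''$ has the law of the state just after a step of $x_*$ at time $\tau$;*
- *$|V''|\le\lambda$;*
- *$\mathbf EF(V')\le\mathbf EF(s/2)$ for every convex $F\ge0$.*

*Proof.* No step has yet read $\zeta$, so it is a standard Gaussian independent of $X-\zeta$. Let $\xi$ be a fresh standard Gaussian on the rows of $x_*$. Conditionally on all other rows, $X+\sqrt\theta\,\xi$ has a smooth positive density $p_\theta$. This density solves

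$$\partial_\theta p_\theta=\tfrac12\Delta p_\theta=-\mathrm{div}(v_\theta p_\theta),\qquad v_\theta=-\tfrac12\nabla\ln p_\theta.$$

Gaussian integration by parts in $\zeta$ gives

$$v_\theta(X+\sqrt\theta\,\xi)=\tfrac12\mathbf E[\zeta\mid X+\sqrt\theta\,\xi]=\tfrac12\mathbf E[s\mid X+\sqrt\theta\,\xi].$$

In particular $v_\theta$ is square integrable, and the superposition principle applies. As $v_\theta$ is smooth, the resulting curve is a measurable function of its starting point $X$.

Let $V'=\int_0^1v_\theta(y_\theta)\,d\theta$ be its displacement. Then $X+V'$ has the law of $X+\xi$. Jensen's inequality, applied to the integral and then to the conditional expectation, gives $\mathbf EF(V')\le\mathbf EF(s/2)$. Finally, given $X+V'=y$, draw $V''$ from the conditional law of $b_{x_*}(X)$ given $X+\xi=y$. □

*Proof of Theorem 3.3.* Note that $\lambda\le1/d_0$ and $r\le d_0$.

**Step 1: Reduction to a second moment.** If $|\Lambda-1|\le1/\alpha$, then $\Gamma\le e^3$. Hence $\Gamma\le e^3+\alpha^2(\Lambda-1)^2\Gamma$ always, and (7) gives

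$$\varepsilon_\alpha\le K\alpha\|\Lambda-1\|_2^2+\alpha^3\|\Lambda-1\|_8^4\,\|\Gamma\|_2.$$

Take $k=\lceil40\alpha\sqrt{d_0}\rceil$, so that $\alpha^2\gamma\le41\alpha^3d_0^{3/2}\lambda^2+1$. By (8) and (9), the last term is at most $K\alpha d_0C^{-2}(\alpha^2\gamma)^2e^{K\alpha^2\gamma}$, which is within the claimed bound. It remains to prove

$$\|\Lambda-1\|_2^2\le K\Big(\frac{r\lambda^2}C+\frac{d_0^3+d_0\ln C}{C^2}\Big). \tag{10}$$

**Step 2: The ends of the pass.** Given the schedule, the likelihood ratio of the final state is $\int_0^1\Phi_\tau\,d\tau$, where $\Phi_\tau$ corresponds to arrival time $\tau$. Put $M=8d_0$. Call $\tau$ *regular* if each row of $x_*$ has at least $d_0^{3/2}$ visits before $\tau$ and at least $M$ visits after it.

Lemma 1 with $k=\lceil80\sqrt{d_0}\rceil$ gives $\|\Phi_\tau-1\|_2\le K$ for all $\tau$. The irregular times have measure at most $h_{\lceil d_0^{3/2}\rceil}(0)+h_M(1)$. By Lemma 2,

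$$\mathbf E_{\mathcal U}\Big\|\int_{\rm irregular}(\Phi_\tau-1)\,d\tau\Big\|_2^2\le Kd_0^3/C^2. \tag{11}$$

**Step 3: Absorbing the displacement.** For regular $\tau$, draw $V=V'+V''$ from Lemma 4. We use one draw for each gap between arrivals, and add it to the filtration of the run during that gap.

Put $J=1$ if $|V|\le2$, and $J=M$ otherwise. For each row $j$ of $x_*$, let $W_j$ be its next $J$ visits after $\tau$. Define an offset $\rho_t$ that equals $V$ at time $\tau$ and decreases by $V^j/J$ at each step of $W_j$. Thus $\rho_n=0$. For steps after $\tau$, set

$$a_t=b_t(X_{t-1}+\rho_{t-1})-b_t(X_{t-1})+\rho_{t-1}-\rho_t,\qquad Z_\tau=\prod_{t:\,U_t>\tau}e^{\langle a_t,\xi_t\rangle-|a_t|^2/2}.$$

The vector $a_t$ is known before step $t$ and is supported on the rows which that step visits. Under the measure with density $Z_\tau$, the vectors $\xi_t-a_t$ are fresh standard Gaussians, and

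$$X_t+\rho_t=(X_{t-1}+\rho_{t-1})+b_t(X_{t-1}+\rho_{t-1})+(\xi_t-a_t).$$

So $X_t+\rho_t$ follows the run on $D'$, and $\Phi_\tau=\mathbf E[Z_\tau\mid X_n]$.

A step outside $\bigcup_jW_j$ reads no row with a nonzero offset, so $a_t=0$ there. Consequently

$$|a_t|^2\le e_t:=\sum_{j:\,t\in W_j}\Big(\frac{2|V^j|^2}{J^2}+8\lambda^2\Big),\qquad \sum_te_t=\frac{2|V|^2}J+8rJ\lambda^2.$$

Write $Z_\tau-1=\sum_t\Delta_{\tau,t}$, where $\Delta_{\tau,t}$ is the increment of the partial product at step $t$. Then

$$\mathbf E[\Delta_{\tau,t}^2\mid V]\le\exp\Big(\sum_{u<t}e_u\Big)\big(\exp(e_t)-1\big). \tag{12}$$

The $\Delta_{\tau,t}$ are martingale differences in a filtration common to all $\tau$. Also $\int_0^{U_t}(1+C(U_t-\tau))^{-2}d\tau\le1/C$. Orthogonality in $t$ and Cauchy–Schwarz in $\tau$ give

$$\Big\|\int_{\rm regular}(\Phi_\tau-1)\,d\tau\Big\|_2^2\le\frac1C\int_{\rm regular}\sum_t\big(1+C(U_t-\tau)\big)^2\,\mathbf E\Delta_{\tau,t}^2\,d\tau. \tag{13}$$

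We bound the average over schedules of the integral on the right, splitting it according to the size of $V$.

**Step 4: The event $|V|\le2$.** Here $\sum_te_t\le16$, so the right side of (12) is at most $Ke_t$. Let $i_j$ be the number of visits to row $j$ before $\tau$, and let $g_j$ be the waiting time from $\tau$ to its next visit. By the Markov property, $s^j=\mathbf E[s_{j,i_j}\mid X]$ in Lemma 4. This part of the integrand is therefore at most

$$K\sum_j(1+Cg_j)^2\big(\mathbf E|s_{j,i_j}|^2+\lambda^2\big).$$

By Lemma 2 for a single row with $k=1$, the $\lambda^2$ terms contribute at most $Kr\lambda^2$.

For the other terms, fix a row $j$ with visit times $T_1<\dots<T_N$, where $N\ge C$. Put

$$G_i=T_{i+1}-T_i,\qquad I_i=\mathbf E|s_{j,i}|^2,\qquad \psi_i=\frac{N(1-T_i)}{N-i+1}.$$

The contribution of this row is at most $K\,\mathbf E_{\mathcal U}\sum_{i<N}I_iG_i(1+NG_i)^2$.

The number $I_i$ is determined by the schedule up to time $T_i$. Given that information, $G_i$ is the minimum of $N-i$ independent uniform variables on $(0,1-T_i)$. Thus $(NG_i)^p$ has conditional mean at most $p!\,\psi_i^p$ for $p=1,2,3$.

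By (5), $\Pr(\psi_i>z)\le(2e^{-z/2})^{N-i+1}$. Summing over $i$ shows that $\max_i\psi_i$ has a bounded third moment. Since Lemma 3(a) holds for every schedule, the contribution of the row is at most

$$\frac KN\,\mathbf E_{\mathcal U}\Big[(1+\max_i\psi_i)^3\sum_iI_i\Big]\le K\Big(\lambda^2+\frac{m_j\ln(eN)}N\Big).$$

The total for this step is at most $K(r\lambda^2+d_0\ln(C)/C)$.

**Step 5: The event $|V|>2$.** Let $q_\tau$ be its probability given the schedule, with $q_\tau=0$ at irregular times. On this event $8rJ\lambda^2\le64$. Lemma 4 and Jensen's inequality give

$$\mathbf Ee^{4|V|^2/M}\le e\,\mathbf Ee^{|\zeta|^2/(4d_0)}\le K.$$

The bounds (12) telescope, and every step in $\bigcup_jW_j$ has $U_t-\tau\le h_M(\tau)$. By Cauchy–Schwarz, this part of the integrand is at most $K(1+Ch_M(\tau))^2\sqrt{q_\tau}$.

Let $i=\min_ji_j$, so that $i\ge d_0^{3/2}$ at regular times. Lemma 3(b) gives

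$$\|s\|_{32}^2\le Kd_0(1/i+\lambda^{3/2})\le K(i^{-1/3}+\lambda^{1/2}).$$

Since $|V|>2$ forces $|V'|>1$, Markov's inequality and Lemma 4 give

$$q_\tau\le\mathbf E|s|^{32}\le K\Big(\sum_j(1+i_j)^{-4}+\lambda^8\Big).$$

By (5), $\mathbf E_{\mathcal U}q_\tau\le K\big(\min\{1,r(C\tau)^{-4}\}+\lambda^8\big)$. Cauchy–Schwarz over the schedule and Lemma 2 now bound the total for this step by

$$Kd_0^2\int_0^1\Big(\min\{1,\sqrt r\,(C\tau)^{-2}\}+\lambda^4\Big)d\tau\le Kd_0^2\Big(\frac{r^{1/4}}C+\lambda^4\Big)\le K\Big(\frac{d_0^3}C+\lambda^2\Big).$$

Insert Steps 4 and 5 into (13) and combine with (11). Data processing gives (10). □

**Remark 1:** The bound (1) is at least $d_0/(2C+2)$, however large the noise is. The leading term of Theorem 3.3 is at most $K\alpha\lambda^2$ times this quantity. So when $\sigma\ge d_0L$, $\alpha\lambda^2$ is small and $C$ is large, our bound for all losses is smaller than the earlier bound for linear losses. Its leading term also depends on the number of rows and not on their widths.

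**Remark 2:** The bounds hold for every initial point. By adaptive composition [17], $E$ independently shuffled passes therefore cost at most $E$ times as much. Some randomness in the order is needed: the proof of Theorem 4.2 shows that, if $x_*$ always comes last, the privacy loss need not decay with $C$.

## 4 EVALUATION OF TIGHTNESS

We test the upper bounds on two instances. Both have $r=d_0$ rows of width one. For each row, $D$ contains $C$ examples that look up only that row. The example $x_*$ has a linear loss, with drift $\beta=\lambda/\sqrt r$ in each row.

In both instances the gradient on every visited row is almost surely nonzero. The lower bounds thus also hold when noise is added only to nonzero gradient coordinates. We use the following consequence of Cauchy–Schwarz:

$$\|\Lambda-1\|_2^2\ge(\mathbf E_QF-\mathbf E_PF)^2/\mathrm{Var}_PF. \tag{14}$$

### 4.1 A Smooth Non-convex Loss

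The first loss turns extra noise into a systematic displacement of every row.

**Theorem 4.1.** *For every $\lambda>0$ there is a smooth $L$-Lipschitz loss such that, for all $r\ge1$ and $\alpha\ge2$,*

$$\liminf_{C\to\infty}C\,\varepsilon_\alpha\ge c\,\alpha r\min\{\lambda^2,1\}.$$

*Proof.* Let $a\le1/3$ be a small positive absolute constant. Put $\omega=a\min\{\lambda,1\}$ and $\kappa=e^{-\omega^2/2}$. Define

$$u(y)=y+\frac a\omega\sin\omega y,\qquad \bar u(y)=\mathbf Eu(y+\xi)=y+\frac{a\kappa}\omega\sin\omega y.$$

Start at zero, and define the drift $b$ of the examples in $D$ by

$$\bar u(y+b(y))=u(y)+\omega/2. \tag{15}$$

Since $\bar u'\in[1-a,1+a]$, the function $b$ is smooth and $0<b\le\omega\le\lambda$. It is the drift of the $L$-Lipschitz loss $-\eta\sigma^2\int_0^{w/(\eta\sigma)}b$. The mean value theorem and $\omega\le a$ give

$$b(y)=\frac\omega2\big(1+a\sin\omega y-a\cos\omega y+O(a^2)\big).$$

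Let $X$ be the value of one row when $x_*$ arrives. The number of earlier visits to that row is uniform on $\{0,\dots,C\}$. One further step with drift $b$ therefore changes the law of $X$ by at most $1/(C+1)$ in total variation. For $l=1,2$, the coefficients $\varphi_l=\mathbf Ee^{\mathrm il\omega X}$ thus satisfy

$$\varphi_l=\kappa^{l^2}\,\mathbf Ee^{\mathrm il\omega(X+b(X))}+O(1/C).$$

Take $C\ge(a\omega)^{-2}$, expand, and divide by $\omega^2/2$:

$$(l^2-\mathrm il)\varphi_l=\mathrm ila\,\mathbf E\big[e^{\mathrm il\omega X}(\sin\omega X-\cos\omega X)\big]+O(a^2).$$

For $l=2$ this gives $\varphi_2=O(a)$. For $l=1$ the expectation equals $(\mathrm i-1)/2+O(|\varphi_2|)$, so $\varphi_1=-\mathrm ia/2+O(a^2)$. Fix $a$ small enough that $\mathbf E\sin\omega X\le-a/4$.

Let $F$ be the sum of $u$ over the rows of the final state. By (15), each example of $D$ increases the expectation of this sum by exactly $\omega/2$, in either run. As $\bar u$ is increasing,

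$$\mathbf E_QF-\mathbf E_PF=r\,\mathbf E[\bar u(X+\beta)-u(X)]\ge-\frac{ra(1-\kappa)}\omega\,\mathbf E\sin\omega X\ge\frac{ra^2\omega}{16}.$$

Under $P$, the variable $F-\mathbf E_PF$ is a sum of $rC$ martingale differences. Each has variance at most $4$, since $u$ is $2$-Lipschitz. By (14), $\|\Lambda-1\|_2^2\ge c\,r\min\{\lambda^2,1\}/C$.

Finally, for a constant $K_\alpha$ and all $y\ge0$,

$$y^\alpha\ge1+\alpha(y-1)+\frac{\alpha(\alpha-1)}2(y-1)^2-K_\alpha|y-1|^3.$$

By (9) with $k=80$, we have $\mathbf E_P|\Lambda-1|^3=O(C^{-3/2})$ as $C\to\infty$. Hence $D_\alpha(Q\|P)\ge\frac\alpha2\|\Lambda-1\|_2^2-o(1/C)$. □

### 4.2 A Clipped Quadratic Loss

The second loss repeatedly erases old noise, so a late arrival of $x_*$ stands out.

**Theorem 4.2.** *Let the examples of $D$ have losses $(w^j)^2/(2\eta)$, and let $X_0$ be standard Gaussian. For all $\lambda>0$, $r,C\ge1$ and $\alpha\ge3$,*

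$$\varepsilon_\alpha\ge c\,r\min\{\lambda^2,\lambda^6\}-\tfrac32\ln(rC+1).$$

*Proof.* A visit maps $y$ to $\mathrm{sign}(y)(|y|-\lambda)_++\xi$. Let $H_i$ be the expectation of $e^{\lambda y}$ after $i$ visits. Then $H_0=e^{\lambda^2/2}$ and $H_{i+1}\le e^{\lambda^2/2}(1+e^{-\lambda^2}H_i)$. The final value $X$ of a row under $D$ is symmetric and satisfies

$$\mathbf Ee^{\lambda X}\le H:=e^{\lambda^2/2}/(1-e^{-\lambda^2/2}).$$

If $x_*$ comes last, the final value is $X'=X+\beta+\xi'$ with a fresh Gaussian $\xi'$. We claim that $D_3(X'\|X)\ge c\min\{\lambda^2,\lambda^6\}$.

Suppose first that $\lambda\ge\lambda_0$, a large absolute constant. Markov's inequality gives $\Pr(X>\lambda)\le3e^{-\lambda^2/2}$. The variable $X'-\beta$ is a symmetric variable plus an independent $\mathcal N(0,2)$, so $\Pr(X'>\lambda)\ge c\lambda^{-1}e^{-\lambda^2/4}$. Therefore

$$D_3(X'\|X)\ge\frac12\ln\frac{\Pr(X'>\lambda)^3}{\Pr(X>\lambda)^2}\ge\frac{\lambda^2}{10}.$$

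If $\lambda\le\lambda_0$, then $\mathbf EX'^2-\mathbf EX^2\ge1$ and $\mathbf EX^4\le24H/\lambda^4\le K\lambda^{-6}$. Applying (14) to this pair with $F(y)=y^2$ gives $D_3\ge D_2\ge c\lambda^6$. This proves the claim.

The example $x_*$ comes last with probability $1/(rC+1)$. So $Q\ge Q_{\rm last}/(rC+1)$, where $Q_{\rm last}$ is the law given that event. Both $Q_{\rm last}$ and $P$ are product measures over the rows. It follows that $D_3(Q\|P)\ge rD_3(X'\|X)-\frac32\ln(rC+1)$. □

**Remark 3:** Fix $\alpha\ge3$, take rows of width one, and let $\sigma\le L$. Combine Theorem 3.2 at $k=\lceil40\alpha\rceil$ with Theorem 4.2. As $d_0\lambda^2\to\infty$, the smallest count that guarantees $\varepsilon_\alpha\le1$ for every loss is

$$C=\exp\big(\Theta(d_0L^2/\sigma^2)\big).$$

For linear losses, Theorem 3.1 gives $\Theta(L^2/\sigma^2+\sqrt{d_0})$ instead. At small noise, the linear analysis is therefore not a reliable guide to other losses.

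## 5 CONCLUSION

The final model of shuffled EANA has a data-dependent Rényi guarantee of order $1/C$ for every loss. For $\sigma\ge d_0L$, the worst-case leading term is $\Theta(\alpha rL^2/(C\sigma^2))$. For $\sigma\le L$, exponentially large counts are necessary and sufficient. Like the theorem they extend, these results concern batches of one example. We have not optimized the absolute constants or the second-order term of Theorem 3.3, and the exact dependence on $d_0$ for $L<\sigma<d_0L$ remains open.

## REFERENCES

[1] J. M. Altschuler and K. Talwar. 2022. Privacy of Noisy Stochastic Gradient Descent: More Iterations without More Privacy Loss. arXiv:2205.13710.

[2] L. Ambrosio, N. Gigli, and G. Savaré. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (2nd ed.). Birkhäuser.

[3] M. S. M. S. Annamalai. 2024. It's Our Loss: No Privacy Amplification for Hidden State DP-SGD With Non-Convex Loss. arXiv:2407.06496.

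[4] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. 2006. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques* 130.

[5] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, and A. Thakurta. 2020. Privacy Amplification via Random Check-Ins. In *NeurIPS*.

[6] D. Berlowitz, M. Chen, S. Chien, L. Ning, S. Song, and Y. Xue. 2022. EANA: Reducing Privacy Risk on Large-scale Recommendation Models. In *RecSys '22*. doi:10.1145/3523227.3546769.

[7] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov. 2016. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *Journal of Functional Analysis* 271.

[8] D. L. Burkholder. 1973. Distribution function inequalities for martingales. *Annals of Probability* 1.

[9] E. Chien and P. Li. 2024. Convergent Privacy Loss of Noisy-SGD without Convexity and Smoothness. arXiv:2410.01068.

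[10] V. Feldman, A. McMillan, and K. Talwar. 2026. Counting on Dummies: Privacy Amplification with Observable Counts and Truncated Batches. arXiv:2610.42139.

[11] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. 2018. Privacy Amplification by Iteration. In *FOCS*. arXiv:1808.06651.

[12] V. Feldman and M. Shenfeld. 2025. Privacy amplification by random allocation. arXiv:2502.08202.

[13] H. Föllmer. 1985. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*. Springer.

[14] B. Ghazi et al. 2023. Sparsity-Preserving Differentially Private Training of Large Embedding Models. arXiv:2311.08357.

[15] W. Kong and M. Ribero. 2024. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.

[16] J. Lim et al. 2024. LazyDP: Co-Designing Algorithm-Software for Scalable Training of Differentially Private Recommendation Models. In *ASPLOS*.

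[17] I. Mironov. 2017. Rényi differential privacy. In *IEEE CSF*. 263–275.

[18] P. Ren and F.-Y. Wang. 2023. Bi-Coupling Method and Applications. arXiv:2302.13500.

[19] T. van Erven and P. Harremoës. 2014. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 7, 3797–3820.

[20] H. Zhang, I. Mironov, and M. Hejazinia. 2021. Wide Network Learning with Differential Privacy. arXiv:2103.01294.
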